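# Sharp rates for empirical efficient sets in strongly convex multiobjective stochastic optimization without Lipschitz conditions

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider a stochastic program with $l$ objectives on a deterministic compact convex set in $R^n$, and replace the probability measure by the empirical measure of $N$ independent observations. The costs are continuous and convex in the decision, their expectations are strongly convex, and their oscillation over the feasible set has a finite moment of order $p\in(1,\infty]$. No Lipschitz condition is imposed. We prove that the Hausdorff distance between the empirical and the true efficient sets is at most of order $(d/N)^{\gamma}$, where $d=n+\min\{l-1,n\}\log(lN)$. The exponent is $\gamma=(p-1)/(3p-2)$ for $p\ge2$ and $\gamma=(p-1)/(2p)$ for $p\le 2$. If $n\ge 2$, $l\le N$ and $N\ge(4n)^{8/\gamma}$, no estimator has a better worst-case order. Under the hypotheses of Kaňková (2016), the threshold exponent for exponential tails rises from $1/4$ to $1/3$, and that for $p>2$ moments rises from $1/4-1/(2p)$ to $(p-1)/(3p-2)$. Examples satisfying these hypotheses, with the costs bounded for each value of the random factor, show that the new thresholds are optimal.

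**Keywords** Multiobjective stochastic programming · Efficient points · Empirical estimates · Strong convexity · Heavy tails · Minimax rate

**Mathematics Subject Classification** 90C15 · 90C29

## 1 Introduction

Let $\xi$ be a random vector with distribution function $F$ and values in a Borel set $Z\subset R^s$. Let $X\subset R^n$ be a compact convex set with more than one point, and let $g_1,\dots,g_l$ be real functions on $X\times Z$. We study the problem

$$\text{Find}\quad\min \mathsf E_F\, g_i(x,\xi),\quad i=1,\dots,l,\quad\text{subject to}\quad x\in X. \tag{1}$$

When only a sample of size $N$ is available, with empirical distribution function $F^N$, one solves

$$\text{Find}\quad\min \mathsf E_{F^N}\, g_i(x,\xi),\quad i=1,\dots,l,\quad\text{subject to}\quad x\in X. \tag{2}$$

Write $\bar{\mathcal X}(F,X)$ and $\bar{\mathcal X}(F^N,X)$ for the sets of properly efficient points of (1) and (2). Our subject is their Hausdorff distance

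$$\Delta_N=\Delta\big[\bar{\mathcal X}(F,X),\bar{\mathcal X}(F^N,X)\big].$$

The closest earlier results are Theorems 2–4 of Kaňková (2016). They assume an independent sample, absolutely continuous marginals, and the following condition.

**K** For every $z$, the functions $g_i(\cdot,z)$ are strongly convex on $X$ with a common parameter, and convex and bounded on a neighbourhood of $X$. For $x\in X$, the functions $g_i(x,\cdot)$ are Lipschitz on $R^s$, with a constant independent of $x$.

We allow the bound in K to depend on $z$, as it must if costs linear in an unbounded random factor are to be admitted. Our upper bounds apply a fortiori if it does not. The table compares the exponents $\beta$ for which $N^\beta\Delta_N\to0$ in probability.

| Tails of $\xi$ | Kaňková (2016) | This paper |
|---|---|---|
| exponentially bounded densities | $\beta<1/4$ | $\beta<1/3$; false for $\beta=1/3$ |
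| finite moment of order $p>2$ | $\beta<\frac14-\frac1{2p}$ | $\beta<\frac{p-1}{3p-2}$; false above this value |
| tail parameter $\nu\in(1,2)$ | $\beta<\frac{\nu-1}{2\nu}$, with tightness at the endpoint | same range; false at the endpoint |

With four moments, for instance, $1/8$ is replaced by $3/10$. In the last row we do not improve the exponent; we show that it cannot be improved. The upper bounds follow from a finite-sample inequality (Theorem 1), which needs neither densities nor the Lipschitz property in $z$. In that wider class, its dependence on $N$, $n$ and $l$ is minimax optimal in the range given in the abstract (Theorem 2).

Consistency of empirical Pareto sets was studied by Fliege and Xu (2011) and Bonnel and Collonge (2014). Wegel et al. (2025) obtained upper and lower bounds for individual scalarizations in smooth parametric models. For a single strongly convex objective, the order $N^{-1/2}$ is available, even without dependence on $n$, when the costs are Lipschitz in $x$ (Klochkov and Zhivotovskiy 2021) or their gradients have finite variance (Liu and Tong 2024). Condition K gives no such control at the boundary of $X$, where efficient points often lie. Feldman (2016) showed that for bounded convex costs without a Lipschitz bound, empirical minimization can fail in terms of objective values already in the plane. We therefore cannot rely on uniform convergence over $X$.

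Two observations lead to the upper bound. First, convexity alone makes the *first* absolute moment of a cost increment linear in its distance from a minimizer, up to the excess expected cost. Second, approximate minimizers can be located by testing finitely many points in each level set. The first observation is related to the use of nonnegative Bregman divergences by Carmon et al. (2024). Localization by means of a variance bound is a standard method (Massart and Nédélec 2006), and a variance linear in the distance is the classical source of cube-root rates (Kim and Pollard 1990). Our examples use costs supported on disjoint boundary caps, an idea taken from Feldman (2016).

Section 2 contains auxiliary assertions. Section 3 reduces the multiobjective problem to finite families of sample means, and Section 4 proves the upper bounds. Section 5 gives two examples that establish optimality. Section 6 discusses the scope of the results.

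## 2 Definitions and auxiliary assertions

Throughout, $\|\cdot\|$ is the Euclidean norm and $a_+=\max\{a,0\}$. We denote by $\bar\Lambda$ the unit simplex in $R^l$ and by $\Lambda$ the set of its points with positive coordinates. We put $k=\min\{l-1,n\}$.

### 2.1 Deterministic multiobjective problems

Let $f_1,\dots,f_l$ be convex on $X$. A point $x\in X$ is *weakly efficient* if no $y\in X$ has $f_i(y)<f_i(x)$ for all $i$. By Geoffrion (1968), $x$ is *properly efficient* if and only if it minimizes $\sum_i\lambda_if_i$ on $X$ for some $\lambda\in\Lambda$. We use only this characterization. The following consequence of Helly's theorem is well known.

**Proposition 1** *Every weakly efficient point minimizes $\sum_i\lambda_if_i$ on $X$ for some $\lambda\in\bar\Lambda$ with at most $k+1$ nonzero coordinates.*

*Proof* If $x$ is weakly efficient, the convex sets $\{y\in X:f_i(y)<f_i(x)\}$ have empty intersection. By Helly's theorem, so does a subfamily of at most $k+1$ of them. The theorem of the alternative for strict convex inequalities (Rockafellar 1970, Theorem 21.1), applied to this subfamily, gives $\lambda$. □

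A function $f$ is *strongly convex with parameter* $\rho>0$ if $f-\rho\|\cdot\|^2$ is convex. If $x^*$ minimizes such a function on $X$, then

$$f(x)-f(x^*)\ge\rho\|x-x^*\|^2,\qquad x\in X. \tag{3}$$

### 2.2 Stability in one-objective problems

**Lemma 1** *Let $K\subset R^n$ be nonempty, compact and convex, and let $0<t<1$. There is a set $S\subset K$ with $|S|\le(13/t)^n$ such that for every $y\in K$ there is $u\in\operatorname{conv}S$ with $(1-t)y+tu\in S$.*

*Proof* We may assume that $K$ is not a point, and work in its affine hull, of dimension $m\le n$. We begin with the averaging argument of Stein (1956). The function $x\mapsto\operatorname{vol}(K\cap(x-K))$ vanishes outside $2K$ and has integral $(\operatorname{vol}K)^2$. Hence, after a translation, the symmetric body $D=K\cap(-K)$ satisfies $\operatorname{vol}D\ge2^{-m}\operatorname{vol}K$. Measure distances in the norm with unit ball $D$.

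Let $S_0$ be a maximal subset of $D$ with mutual distances greater than $1/2$. Comparing volumes gives $|S_0|\le5^m$. Maximality gives $D\subset S_0+D/2$, and comparing support functions yields $D/2\subset\operatorname{conv}S_0$.

Let $S_1$ be a maximal subset of $(1-t)K$ with mutual distances greater than $t/2$. The sets $y'+(t/4)D$, $y'\in S_1$, are disjoint and lie in $K$, so $|S_1|\le(8/t)^m$. For $y\in K$, maximality gives $y'\in S_1$ with $y'-(1-t)y\in tD/2$. Thus $S=S_0\cup S_1$ has the required properties. □

**Proposition 2** *Let $\psi$ be continuous and convex on $X$, with $\psi(x^*)=0$ and $\psi(x)\ge\rho\|x-x^*\|^2$. Let $\varepsilon>0$ and $\varepsilon_j=2^j\varepsilon$. There are sets*

$$S_j\subset K_j:=\{x\in X:\psi(x)\le\varepsilon_j\},\qquad |S_j|\le e^{7jn},\qquad j\ge1,$$

*with the following property. Suppose that $\hat\psi$ is convex on $X$, that $J\ge0$ is an integer, and that $|\hat\psi-\psi|\le\varepsilon_j/4$ on $S_j$ for all $j>J$. Then*

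$$\hat\psi(y)\le\varepsilon_J/4\quad\Longrightarrow\quad\|y-x^*\|\le2\sqrt{\varepsilon_J/\rho}.$$

*Proof* Apply Lemma 1 to $K_j$ with $t_j=4^{-j}/8$. Then $|S_j|\le(104\cdot4^j)^n\le e^{7jn}$.

Let $\hat\psi(y)\le\varepsilon_J/4$, and choose $m\ge J$ with $y\in K_m$. Starting from $y_m=y$, we construct points $y_j\in K_j$, $j=m,\dots,J$, such that

$$\hat\psi(y_j)\le\frac{\varepsilon_J}4+\frac\varepsilon4\sum_{i=j+1}^m2^{-i}. \tag{4}$$

The right side of (4) is positive and at most $\varepsilon_J/2$.

Given $y_j$ with $j>J$, choose $u\in\operatorname{conv}S_j$ such that $y_{j-1}=(1-t_j)y_j+t_ju$ belongs to $S_j$. By convexity, $\hat\psi(u)\le\max_{S_j}\hat\psi\le2\varepsilon_j$. Since $2t_j\varepsilon_j=2^{-j}\varepsilon/4$, convexity also gives (4) for $y_{j-1}$. As $y_{j-1}\in S_j$, we obtain

$$\psi(y_{j-1})\le\varepsilon_J/2+\varepsilon_j/4\le\varepsilon_{j-1}.$$

So $y_{j-1}\in K_{j-1}$, which completes the construction.

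The set $K_j$ lies in the ball of radius $\sqrt{\varepsilon_j/\rho}$ about $x^*$. Therefore

$$\|y_{j-1}-y_j\|\le2t_j\sqrt{\varepsilon_j/\rho}\le2^{-j}\sqrt{\varepsilon/\rho},\qquad\|y_J-x^*\|\le\sqrt{\varepsilon_J/\rho}.$$

Summing these inequalities proves the assertion. □

### 2.3 Increments and empirical estimates

Let $w>0$ be the width of $X$ in its affine hull. Equivalently, $w$ is the largest number such that $X-X$ contains every vector of norm at most $w$ that is parallel to this hull.

**Lemma 2** *Let $g(\cdot,z)$ be convex on $X$, with $|g(x,z)-g(y,z)|\le H(z)$ for all $x,y\in X$. Suppose that $\mathsf E_FH<\infty$, that $f(x)=\mathsf E_Fg(x,\xi)$ is finite, and that $x^*$ minimizes $f$ on $X$. Then, for $x\in X$,*

$$\mathsf E_F|g(x,\xi)-g(x^*,\xi)|\le f(x)-f(x^*)+\frac{2\,\mathsf E_FH}{w}\|x-x^*\|.$$

*Proof* Put $t=\|x-x^*\|/w$ and write $x-x^*=t(u-v)$ with $u,v\in X$. The point

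$$y=\frac{x+tv}{1+t}=\frac{x^*+tu}{1+t}$$

belongs to $X$. Applying convexity to both representations gives

$$g(y,z)\le\min\{g(x,z),g(x^*,z)\}+tH(z).$$

The expectation of this minimum is thus at least $f(y)-t\,\mathsf E_FH\ge f(x^*)-t\,\mathsf E_FH$. It remains to use $|a-b|=a+b-2\min\{a,b\}$. □

We also use Bernstein's inequality (Boucheron et al. 2013, Theorem 2.10). For an independent sample, a function $h$ with $|h|\le T$ and $\mathsf E_Fh^2\le V$, and $u>0$,

$$P\Big\{|\mathsf E_{F^N}h-\mathsf E_Fh|>\sqrt{2Vu/N}+Tu/N\Big\}\le2e^{-u}. \tag{5}$$

## 3 Multiobjective stochastic programming problems: problem analysis

We introduce three assumptions, with $p\in(1,\infty]$.

**C.1** Each $g_i(x,z)$ is continuous and convex in $x\in X$ and measurable in $z$. The functions $f_i(x)=\mathsf E_Fg_i(x,\xi)$ are finite and strongly convex on $X$ with parameter $\rho>0$.

**C.2** There is a measurable $H$ such that $\|H(\xi)\|_{L^p}\le B<\infty$ and $|g_i(x,z)-g_i(y,z)|\le H(z)$ for all $i$, all $x,y\in X$ and all $z\in Z$.

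**C.3** $F^N$ is determined by $N\ge2$ independent observations with distribution $F$.

By dominated convergence, the $f_i$ are continuous. Put $\bar g(x,z,\lambda)=\sum_i\lambda_ig_i(x,z)$. For $\lambda\in\bar\Lambda$, let $x_\lambda$ be the unique minimizer of $\mathsf E_F\bar g(\cdot,\xi,\lambda)$, and define

$$h_{\lambda,x}(z)=\bar g(x,z,\lambda)-\bar g(x_\lambda,z,\lambda),\qquad \psi_\lambda(x)=\mathsf E_Fh_{\lambda,x},\qquad\hat\psi_\lambda(x)=\mathsf E_{F^N}h_{\lambda,x}.$$

Let $G$ be either $F$ or $F^N$. If $y$ minimizes $\mathsf E_G\bar g(\cdot,\xi,\mu)$, then C.2 gives

$$\mathsf E_Gh_{\lambda,y}\le\|\lambda-\mu\|_1\,\mathsf E_GH. \tag{6}$$

By (3) and (6), the map $\lambda\mapsto x_\lambda$ is continuous. The closure of $\bar{\mathcal X}(F,X)$ is therefore $\{x_\lambda:\lambda\in\bar\Lambda\}$.

Set

$$d=n+k\log(lN).$$

Let $\Lambda_N$ consist of those $\lambda\in\bar\Lambda$ that have at most $k+1$ nonzero coordinates, all multiples of $1/N$. Then

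$$|\Lambda_N|\le\binom l{k+1}(N+1)^k\le(lN)^{2k}.$$

By rounding, every $\mu\in\bar\Lambda$ with at most $k+1$ nonzero coordinates is within $\ell_1$ distance $2k/N$ of $\Lambda_N$. Also, every $\lambda\in\Lambda_N$ is within $\ell_1$ distance $2k/N$ of a point of $\Lambda$.

Fix $\varepsilon>0$. Let $S_j^\lambda$ be the sets that Proposition 2 assigns to $\psi_\lambda$, and put

$$\mathcal H_j=\{h_{\lambda,x}:\lambda\in\Lambda_N,\ x\in S_j^\lambda\}.$$

These families are deterministic, and $|\mathcal H_j|\le e^{7jd}$.

**Proposition 3** *Let C.1 and C.2 hold. Suppose that an integer $J\ge0$ satisfies*

$$\max_{h\in\mathcal H_j}|\mathsf E_{F^N}h-\mathsf E_Fh|\le\frac{\varepsilon_j}4\quad(j>J),\qquad\frac{2k}N\big(\mathsf E_FH+\mathsf E_{F^N}H\big)\le\frac{\varepsilon_J}4. \tag{7}$$

*Then $\Delta_N\le\frac52\sqrt{\varepsilon_J/\rho}$. The same bound holds if either set of properly efficient points is replaced by the corresponding set of efficient or weakly efficient points.*

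*Proof* Put $Q=\{x_\lambda:\lambda\in\Lambda_N\}$ and $r_J=\sqrt{\varepsilon_J/\rho}$.

Let $y$ be weakly efficient for (2). By Proposition 1, (6) and (7), we have $\hat\psi_\lambda(y)\le\varepsilon_J/4$ for some $\lambda\in\Lambda_N$. Proposition 2 gives $\|y-x_\lambda\|\le2r_J$.

Conversely, given $\lambda\in\Lambda_N$, choose $\mu\in\Lambda$ with $\|\mu-\lambda\|_1\le2k/N$. A minimizer $y$ of $\mathsf E_{F^N}\bar g(\cdot,\xi,\mu)$ exists and is properly efficient for (2). As before, $\|y-x_\lambda\|\le2r_J$.

Each of the three empirical sets is thus within Hausdorff distance $2r_J$ of $Q$. The same argument for (1), with (3) in place of Proposition 2, puts each of the three true sets within $r_J/2$ of $Q$. □

## 4 Multiobjective stochastic programming problems: empirical estimates

Define

$$\gamma(p)=\begin{cases}\dfrac{p-1}{2p},&1<p\le2,\\[2mm]\dfrac{p-1}{3p-2},&2\le p<\infty,\end{cases}\qquad\gamma(\infty)=\frac13,\qquad\kappa=\frac{4B}{\rho w^2}.$$

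We denote by $\bar{\mathcal G}^F(G,X)$ the image of $\bar{\mathcal X}(G,X)$ under $(f_1,\dots,f_l)$. The symbol $\mathsf E$ refers to the sample. The proof below bounds $\Delta_N$ by a measurable random variable, so outer expectations may be used wherever measurability is in doubt.

**Theorem 1** *Let C.1, C.2 and C.3 hold. Then*

1. $$\big(\mathsf E\Delta_N^2\big)^{1/2}\le30\,w\,\kappa^{2/3}\left(\frac{n+\min\{l-1,n\}\log(lN)}N\right)^{\gamma(p)},$$

   *and the same bound holds for the sets of efficient and of weakly efficient points.*

2. *If, moreover, the $f_i$ are Lipschitz on $X$ with constant $L$, then the bound, multiplied by $L\sqrt l$, holds for $\Delta[\bar{\mathcal G}^F(F,X),\bar{\mathcal G}^F(F^N,X)]$.*

*Proof* Assertion 2 follows immediately from assertion 1.

*Normalization.* Rescaling $x$ and the costs, we may assume $w=B=1$; this does not change $\kappa$. Strong convexity at the midpoint of a diameter gives $\rho(\operatorname{diam}X)^2\le4$. Hence $\rho\le4$, $\kappa\ge1$ and $\operatorname{diam}X\le\sqrt\kappa$.

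Put $a=d/N$ and $\gamma=\gamma(p)$. If $a>1$, the diameter bound proves the assertion. Let $a\le1$, and set

$$r=\kappa^{2/3}a^\gamma,\qquad\eta=\rho r^2=4\kappa^{1/3}a^{2\gamma},\qquad\varepsilon=64\eta,\qquad T=a^{-1/p}.$$

Since $2\gamma\le1-1/p$, we have

$$a\le a^{1-1/p}=aT\le\eta/4. \tag{8}$$

*Variance bound.* For $h=h_{\lambda,x}\in\mathcal H_j$, put $h'=h\,\mathbf 1\{H\le T\}$. We claim that

$$a\,\mathsf E_F(h')^2\le2^{j+1}\eta^2. \tag{9}$$

If $p\le2$, then $\mathsf E_F(h')^2\le T^{2-p}$. The left side of (9) is then at most $a^{2-2/p}\le\eta^2/16$.

Let $p>2$. We have $\psi_\lambda(x)\le\min\{1,\varepsilon_j\}\le\sqrt{\varepsilon_j}$. Lemma 2, (3) and $\rho\le4$ give

$$\mathsf E_F|h|\le\sqrt{\varepsilon_j}+2\sqrt{\varepsilon_j/\rho}\le4\sqrt{\varepsilon_j/\rho}=32\cdot2^{j/2}r.$$

Put $\theta=(p-2)/(p-1)$, with $\theta=1$ for $p=\infty$. Since $\|h\|_{L^p}\le1$, Hölder's inequality yields

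$$\mathsf E_Fh^2\le(\mathsf E_F|h|)^\theta\le32\cdot2^jr^\theta.$$

As $1+\gamma\theta=4\gamma$, we have $ar^\theta=\kappa^{2\theta/3}a^{4\gamma}\le\eta^2/16$. This proves (9).

*The truncated increments.* Apply (5) to $h'$ with $u=9jd\le2^{j+3}d$. By (8) and (9),

$$|\mathsf E_{F^N}h'-\mathsf E_Fh'|\le(\sqrt{32}+2)\,2^j\eta\le\varepsilon_j/8 \tag{10}$$

except with probability $2e^{-9jd}$. So (10) holds for all $h\in\mathcal H_j$ except with probability $2e^{-2jd}\le2e^{-2j}$.

Let $J_1$ be the largest $j$ for which (10) fails for some $h\in\mathcal H_j$, with $J_1=0$ if there is none. Then $J_1$ is almost surely finite, and

$$\mathsf E\,2^{J_1}\le1+\sum_{j\ge1}2^{j+1}e^{-2j}\le2.$$

*The tails.* Put

$$W=(\mathsf E_F+\mathsf E_{F^N})\big[H\mathbf 1\{H>T\}+2aH\big].$$

We have $\mathsf E_F[H\mathbf 1\{H>T\}]\le a^{1-1/p}$, the left side being zero for $p=\infty$. Hence $\mathsf EW\le3\eta/2$ by (8).

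Let $J$ be the least integer with $J\ge J_1$ and $\varepsilon_J\ge4W$. For $j>J$, truncation changes each deviation by at most $W\le\varepsilon_j/8$. Together with (10) and $k/N\le a$, this gives (7). Moreover, $\varepsilon_J\le\varepsilon_{J_1}+8W$, so $\mathsf E\varepsilon_J\le128\eta+12\eta=140\eta$. Proposition 3 now gives

$$\mathsf E\Delta_N^2\le\frac{25}4\cdot140\,r^2\le(30r)^2.\qquad\square$$

**Corollary 1** *Let K and C.3 hold, and let $\mathsf E_F\|\xi\|^p<\infty$ for some $p\in(1,\infty)$. Then, for every $t>0$ and $\beta<\gamma(p)$,*

$$P\{N^\beta\Delta_N>t\}\longrightarrow0\qquad(N\to\infty).$$

*If all moments of $\xi$ are finite, in particular if its marginal densities have exponentially bounded tails, this holds for every $\beta<1/3$. If the $f_i$ are Lipschitz on $X$, the same assertions hold for $\Delta[\bar{\mathcal G}^F(F,X),\bar{\mathcal G}^F(F^N,X)]$.*

*Proof* Fix $z_0\in Z$, and let $L_1$ be the Lipschitz constant in $z$. Condition K implies C.1. It also implies C.2, with

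$$H(z)=\max_i\max_{x,y\in X}|g_i(x,z_0)-g_i(y,z_0)|+2L_1\|z-z_0\|.$$

Apply Theorem 1 and Markov's inequality, and note that $\gamma(p)\to1/3$ as $p\to\infty$. □

*Remark 1* The proofs in Kaňková (2016) use her Proposition 4, which bounds differences of expectations by distances between one-dimensional marginals. For $s\ge2$, that bound requires an additional hypothesis. Indeed, if $U$ is uniform on $[0,1]$, then $(U,U)$ and $(U,1-U)$ have the same marginals but give different expectations of $|z_1-z_2|$. Our proof does not use the bound and is valid for all $s$.

## 5 Optimality: analysis of two special examples

Both examples are built from one planar problem. Let $Y=\{(u,v):v\ge u^2\}$. For $b,c,t\in[0,1/4]$, put

$$\begin{aligned}\phi_t(u,v)&=u^2+v^2+\tfrac12u^4+b(v-u^2)-2tu(1+v),\\ \ell_c(u,v)&=v-2cu+c^2=(v-u^2)+(u-c)^2,\qquad q_c=(c,c^2).\end{aligned}$$

The Hessian of $\phi_t$ has diagonal entries at least $3/2$ and off-diagonal entries of modulus at most $1/2$. Thus $\phi_t$ is strongly convex on $R^2$ with parameter $1/2$. The function $\ell_c$ is affine and nonnegative on $Y$. On the *cap* $\{x\in Y:\ell_c(x)<\delta\}$ we have $|u-c|<\sqrt\delta$.

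**Lemma 3** *Let $0<\delta\le1/4$. Let $\Phi$ be convex on $Y$ and equal to $\phi_t+\alpha(\delta-\ell_c)$ on the cap $\{x\in Y:\ell_c(x)<\delta\}$.*

1. *If $\alpha=b$ and $t=c$, then $q_c$ minimizes $\Phi$ on $Y$.*
2. *Let $0<\eta\le\delta$ and $\alpha\ge b+\eta$. If $x=(u,v)\in Y$ and $\|x-q_c\|\le\eta/10$, then every sufficiently short step from $x$ in the direction $(-u,1+v)$ stays in $Y$ and strictly decreases $\Phi$. This holds for every $t\in[0,1/4]$.*

*Proof* On the cap,

$$\Phi=u^2+v^2+\tfrac12u^4-2tu(1+v)-b(u-c)^2-(\alpha-b)\ell_c+\alpha\delta.$$

In case 1, the gradient of this expression vanishes at $q_c$, and convexity gives the assertion.

In case 2, we have $|u|\le0.275$ and $u^2\le v\le0.0875$. Also

$$0\le v-u^2\le\ell_c(x)=\langle(-2c,1),x-q_c\rangle\le0.12\,\eta,$$

so $x$ lies in the cap. In the stated direction, $v-u^2$ has derivative $1+v+2u^2>0$, so short steps are feasible. The derivative of $u(1+v)$ is zero. The derivative of $\Phi$ is therefore

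$$2(v-u^2)(1+v+u^2)+2bu(u-c)-(\alpha-b)(1+v+2cu)\le(0.3+0.02-0.8)\,\eta<0.\qquad\square$$

### 5.1 A lower bound for all estimators

**Theorem 2** *There is an absolute constant $c_0>0$ with the following property. Let $p\in(1,\infty]$, $n\ge2$, $1\le l\le N$ and $N\ge(4n)^{8/\gamma(p)}$. Then there exist a compact convex set $X\subset R^n$ with $w\ge1/2$, costs $g_1,\dots,g_l$, and a finite family $\mathcal F$ of distributions such that:*

1. *C.1 and C.2 hold for all $F\in\mathcal F$, with $\rho=1/2$ and $B=5$;*
2. *every set-valued estimator $\hat{\mathcal X}$ based on $N$ independent observations satisfies*

$$\max_{F\in\mathcal F}\ \mathsf E\,\Delta\big[\hat{\mathcal X},\bar{\mathcal X}(F,X)\big]\ge c_0\left(\frac{n+\min\{l-1,n\}\log(lN)}N\right)^{\gamma(p)}.$$

*The estimator may depend on $X$, the costs and $\mathcal F$.*

*Proof* *Parameters.* Write $\gamma=\gamma(p)$. We use two designs:

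- design I: $m=\lfloor n/2\rfloor$ and $M=2$;
- design II, for $l\ge2$: $m=\min\{l-1,\lfloor n/2\rfloor\}$ and $M=\lceil N^{\gamma/8}\rceil$.

In design I, $m\log M\ge n(\log2)/3$. In design II, $m\log M\ge\gamma k\log(lN)/48$, because $m\ge k/3$ and $l\le N$. We choose a design with

$$m\log M\ge\gamma d/96. \tag{11}$$

Put

$$r=\frac13\Big(\frac{m\log M}{16N}\Big)^\gamma,\qquad\delta=\frac r{\sqrt m},\qquad c(j)=2j\sqrt\delta\quad(0\le j<M).$$

Since $m\log M\le N^{1/24}\log N\le N^{1/2}$, we have $r\le N^{-\gamma/2}\le1/8$. Consequently

$$c(j)\le2N^{-\gamma/8}\le\frac1{2n}\le\frac1{4m}.$$

The caps $\{\ell_{c(j)}<\delta\}\cap Y$ are pairwise disjoint.

Let $\zeta=4r$ if $p\ge2$, and $\zeta=1/2$ if $p<2$. Define $\pi\in(0,1)$, $T$ and $b$ by

$$\pi^{1-1/p}=2r^2/\zeta,\qquad T=\pi^{-1/p},\qquad b=\delta/\zeta.$$

Then $b\sqrt m\le1/4$ and $T\pi/(2m\delta)=b$. For $p\ge2$ we have $\pi\zeta^2\le16r^{1/\gamma}$, and for $p<2$ we have $\pi=(2r)^{1/\gamma}$. As $1/\gamma\ge3$, in both cases

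$$N\pi\zeta^2\le N(3r)^{1/\gamma}=\frac{m\log M}{16}. \tag{12}$$

*The problem.* Write $x=(x^1,\dots,x^m,y)$, with $x^i=(u_i,v_i)$ and $y\in R^{n-2m}$. Let $X$ be the intersection of $Y^m\times R^{n-2m}$ with the unit ball. With coordinatewise operations, every vector $(u,v,y)$ of norm at most $1/2$ equals

$$(u,\,u^2+v_+,\,y)-(0,\,u^2+(-v)_+,\,0).$$

Both points belong to $X$, so $w\ge1/2$.

Let $\xi=(I,\tau_0,\dots,\tau_{M-1})$. Here $I=0$ with probability $1-\pi$, and $I=i$ with probability $\pi/m$ for each $i=1,\dots,m$. Under a reference distribution $F_0$, the $\tau_j$ are independent fair bits, independent of $I$.

For $\mathbf j=(j_1,\dots,j_m)\in\{0,\dots,M-1\}^m$, the distribution $F_{\mathbf j}$ differs from $F_0$ in one respect: given $I=i\ge1$, the bit $\tau_{j_i}$ equals one with probability $(1+\zeta)/2$. The family $\mathcal F$ consists of the $F_{\mathbf j}$.

Define

$$g_0(x,\xi)=\sum_{i=1}^m\phi_0(x^i)+\|y\|^2+\mathbf 1\{I\ge1\}\,\frac T\delta\sum_{j=0}^{M-1}\tau_j\big(\delta-\ell_{c(j)}(x^I)\big)_+.$$

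In design I, every $g_i$ equals $g_0$. In design II, put $g_i=g_0-u_i(1+v_i)/2$ for $i\le m$, and $g_i=g_0$ for $i>m$.

All costs are strongly convex with parameter $1/2$. Their deterministic parts oscillate by at most $4$ on $X$. Since the caps are disjoint, the random term lies in $[0,T]$. Thus C.2 holds with $H=4+T\mathbf 1\{I\ge1\}$ and $B=5$.

*The efficient sets.* Under $F_{\mathbf j}$, a weighted sum of the expected costs has the form

$$\|y\|^2+\sum_{i=1}^m\Big[\phi_{t_i}(x^i)+\sum_{j}\alpha_{ij}\big(\delta-\ell_{c(j)}(x^i)\big)_+\Big],\qquad\alpha_{ij}=b+\delta\,\mathbf 1\{j=j_i\}. \tag{13}$$

In design I, $t=0$. In design II, $t_i=\lambda_i/4$, and every $t\ge0$ with $\sum_it_i\le1/4$ occurs for some $\lambda\in\bar\Lambda$.

The function (13) is differentiable at the origin, and its gradient there has norm at most $2\|t\|+\delta\sqrt m<1$. By (3) and strong convexity with parameter $1/2$, its minimizer $x(\mathbf j,t)$ over $Y^m\times R^{n-2m}$ has norm at most that of this gradient. The ball constraint is therefore inactive, and (13) can be minimized block by block. Lemma 3, with $\eta=\delta$, gives two facts:

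- for every $t$, the $i$th block of $x(\mathbf j,t)$ is at distance more than $\delta/10$ from $q_{c(j_i)}$;
- if $j\ne j_i$ and $t_i=c(j)$, this block equals $q_{c(j)}$.

Suppose that $\mathbf j$ and $\mathbf j'$ differ in $D$ coordinates. In design II, choose $t_i=c(j_i)$ for all $i$. The point $x(\mathbf j',t)$ is then at distance at least $\delta\sqrt D/10$ from every point $x(\mathbf j,t')$.

In design I, both efficient sets are single points. In each of the $D$ blocks, one of them equals $q_0$ and the other is farther than $\delta/10$ from $q_0$. Hence, in both designs,

$$D\ge m/4\quad\Longrightarrow\quad\Delta\big[\bar{\mathcal X}(F_{\mathbf j},X),\bar{\mathcal X}(F_{\mathbf j'},X)\big]\ge r/20. \tag{14}$$

*Testing.* We use the usual reduction to testing (Tsybakov 2009, Chap. 2). Let $A_{\mathbf j}$ be the event that $\Delta[\hat{\mathcal X},\bar{\mathcal X}(F_{\mathbf j},X)]<r/40$. By (14), any two indices whose events occur for the same sample agree in more than $3m/4$ coordinates.

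Let $U$ be the number of coordinates in which a uniformly chosen index agrees with a fixed one. The mean of $M^U$ is $(2-1/M)^m\le M^{5m/8}$. By Markov's inequality, for each sample at most a fraction $M^{-m/8}$ of the events $A_{\mathbf j}$ occur.

Let $P_{\mathbf j}$ and $P_0$ be the laws of the sample under $F_{\mathbf j}$ and $F_0$. The likelihood ratio of $P_{\mathbf j}$ with respect to $P_0$ has second moment $(1+\pi\zeta^2)^N$ under $P_0$. By (12), this is at most $M^{m/16}$. The Cauchy–Schwarz inequality gives

$$\frac1{M^m}\sum_{\mathbf j}P_{\mathbf j}(A_{\mathbf j})\le M^{m/32}\Big(\frac1{M^m}\sum_{\mathbf j}P_0(A_{\mathbf j})\Big)^{1/2}\le M^{-m/32}\le2^{-1/32}.$$

For some $\mathbf j$, the expected error is therefore at least $(1-2^{-1/32})r/40$. Finally, (11) gives $r\ge\frac13(\gamma/1536)^\gamma(d/N)^\gamma$. The factor $(\gamma/1536)^\gamma$ is bounded away from zero for $0<\gamma\le1/3$. □

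For $\rho=1/2$, $B=5$ and $w\ge1/2$, the factor $w\kappa^{2/3}$ in Theorem 1 is bounded by an absolute constant. The two theorems thus determine the minimax error up to absolute constants in the stated range, and problem (2) attains it.

### 5.2 One fixed problem satisfying condition K

The problem in Theorem 2 depends on $N$ and was not required to satisfy K. The next example is fixed and does satisfy K.

**Theorem 3** *Let $\xi$ be either standard exponential, in which case put $\nu=\infty$, or Pareto with $P\{\xi>z\}=z^{-\nu}$ for $z\ge1$, where $1<\nu<\infty$. For each $l\in\{2,3\}$ there is a problem (1) with $n=2$ and $s=1$ that has jointly continuous costs, satisfies K, and has Lipschitz expectations $f_i$. For this problem there is $c_1>0$ such that, under C.3 and for all sufficiently large $N$,*

$$P\big\{\Delta_N\ge c_1N^{-\gamma(\nu)}\big\}\ge0.1.$$

*For $l=3$, the same holds for $\Delta[\bar{\mathcal G}^F(F,X),\bar{\mathcal G}^F(F^N,X)]$.*

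*Proof* *Construction.* Let $X$ be the intersection of $Y$ with the unit disc, and let $b=1/4$. For $j\ge1$, put $c(j)=2^{-j}/4$ and $\delta_j=c(j)^2/9$. The caps $\{\ell_{c(j)}<\delta_j\}\cap Y$ are pairwise disjoint.

Let $\chi_j(z)=\min\{(z-T_j)_+,A_j\}$, where:

- for $\nu=\infty$, $A_j=1$ and $e^{-T_j}=\delta_j/4$;
- for $2\le\nu<\infty$, $A_j=T_j$ and $T_j^{1-\nu}=\delta_j/4$;
- for $1<\nu<2$, $A_j=T_j$ and $T_j^{1-\nu}=\delta_j^2/4$.

In every case, $T_j\to\infty$ and $\mathsf E_F\chi_j\le A_jP\{\xi>T_j\}\le b\delta_j$. Hence

$$\alpha_j(z)=b+\frac{\chi_j(z)-\mathsf E_F\chi_j}{\delta_j}$$

is nonnegative and has mean $b$. Define

$$\Psi(x,z)=\sup_{j\ge1}\alpha_j(z)\big(\delta_j-\ell_{c(j)}(x)\big)_+,$$

$$g_1=\phi_0+\Psi,\qquad g_2=\phi_{1/4}+\Psi,\qquad g_3=g_1-v.$$

The problem uses the first $l$ of these costs.

On any bounded set of values of $z$, all but finitely many $\alpha_j$ are constants in $[0,b]$. So $\Psi$ is finite and continuous on $R^2\times R$, and convex in $x$. For $x\in X$, at most one term of the supremum is nonzero, and its second factor is at most $\delta_j$. Thus $\Psi(x,\cdot)$ is Lipschitz with constant one, and K holds. On $X$, the expectation of $\Psi$ equals $b\sup_j(\delta_j-\ell_{c(j)})_+$, so the $f_i$ are Lipschitz.

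*A deterministic bound.* By Lemma 3(1), the point $q_{c(j)}$ minimizes $(1-4c(j))f_1+4c(j)f_2$. It therefore belongs to the closure of $\bar{\mathcal X}(F,X)$.

Suppose that $\mathsf E_{F^N}\alpha_j\ge b+\eta$, with $0<\eta\le\delta_j$. The points of $X$ within $\eta/10$ of $q_{c(j)}$ are interior to the disc. At each of them, Lemma 3(2) gives a feasible direction that strictly decreases the first two empirical objectives. It increases $v$, so it decreases the third as well. None of these points is weakly efficient for (2), and hence

$$\Delta_N\ge\eta/10. \tag{15}$$

*The fluctuation.* Write $\gamma=\gamma(\nu)$, and let $\asymp$ denote equality up to factors independent of $j$ and $N$. Let $\sigma_j^2$ be the variance of $\chi_j(\xi)$. This variable vanishes with probability at least $3/4$, and equals $A_j$ with probability comparable to $P\{\xi>T_j\}$. In each of the three cases we obtain

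$$\sigma_j^2\asymp A_j^2P\{\xi>T_j\}\asymp\delta_j^{\,4-1/\gamma},\qquad A_j^2/\sigma_j^2\le C\delta_j^{-1/\gamma},$$

with $C$ independent of $j$.

Fix $C_1$ with $CC_1^{-1/\gamma}\le1/400$. For large $N$, choose $j$ such that $C_1N^{-\gamma}\le\delta_j\le4C_1N^{-\gamma}$. Then $A_j/(\sigma_j\sqrt N)\le1/20$. The third absolute central moment of $\chi_j(\xi)$ is at most $A_j\sigma_j^2$. The Berry–Esseen inequality, whose constant is less than one, gives

$$P\big\{\mathsf E_{F^N}\chi_j-\mathsf E_F\chi_j\ge\sigma_j/\sqrt N\big\}\ge0.158-0.05>0.1.$$

On this event, (15) holds with

$$\eta=\min\Big\{\delta_j,\frac{\sigma_j}{\delta_j\sqrt N}\Big\}\asymp N^{-\gamma}.$$

Finally, for $l=3$ we have $f_1-f_3=v$ and $f_1-f_2=u(1+v)/2$. Since $v\ge0$ and $|u|\le1$ on $X$, the map $(f_1,f_2,f_3)$ has a Lipschitz inverse on its image. This proves the last assertion. □

Theorem 3 gives the negative statements in the table of Section 1. The exponential distribution gives the first row, and the Pareto distribution with $\nu\in(1,2)$ gives the third. For the second row, given $\beta>\gamma(p)$, choose $\nu>p$ with $\gamma(\nu)<\beta$.

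## 6 Conclusion: discussion

For convex costs with strongly convex expectations, a moment bound on the cost oscillation suffices to estimate the whole efficient set from an independent sample. In the range of Theorem 2, the minimax error is of order $(d/N)^{\gamma(p)}$. For bounded costs, this is $(n/N)^{1/3}$ with one objective, and a logarithmic factor becomes unavoidable as soon as there are two.

These lower bounds concern problems whose slopes are uncontrolled at the boundary of $X$. They do not exclude faster rates under additional assumptions on the slopes. One such assumption is that the bound in K is uniform in $z$, which makes the costs uniformly Lipschitz in $x$.

Theorem 1 concerns the efficient points and their objective values. We have not treated the image of the entire feasible set, which is the subject of the first assertions of Theorems 2–4 in Kaňková (2016). Nor have we treated constraint sets that depend on $F$. Proposition 3 is deterministic, so an extension to dependent observations would need only suitable bounds for the sample means in (7).
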